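# Functional Volatility from a Few Noisy Prices per Day

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the functional volatility process of Müller, Sen and Stadtmüller (2011) can be inferred when trading is sparse and prices carry microstructure noise. On each of $n$ independent days, $N$ log prices are recorded at uniform random times, with Gaussian errors of known positive variance. The drift, the log variance and its first $r\ge1$ derivatives are bounded, and there is no leverage. For fixed $N\ge2$, the minimax risk for the mean function on an interior interval is
$$\exp\{-\Theta((\log n)^{1-1/N})\}.$$
For the covariance surface and, given a spectral gap, its leading eigenvalue and eigenfunction, $N$ is replaced by $\lfloor N/2\rfloor$. These exponents do not depend on $r$, and no choice of times independent of the prices improves them. If $N$ grows with $n$, a polynomial rate is attainable exactly when $N$ is at least of order $\log\log n$.

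*Keywords:* Functional principal component; Microstructure noise; Minimax lower bound; Sparse functional data; Volatility process.

*JEL Classification Codes:* C13, C14, C58.

## 1. Introduction

Recurring patterns of intra-day volatility can be studied by regarding trading days as replicates of one random function. Müller, Sen and Stadtmüller (2011) take this function to be the log spot variance $V$. They estimate its mean, covariance and principal components by smoothing logarithms of squared returns. Their prices are free of noise and lie on a grid with spacing $\Delta$. Their error bounds contain the term $\sqrt\Delta$, so consistency is obtained only as the number of trades per day diverges. Andersen, Su, Todorov and Zhang (2024), who study average intra-day variance curves, also work at high frequency. The effect of noise on a single densely observed path is well understood (Munk and Schmidt-Hieber, 2010; Reiß, 2011).

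Experience with functional data suggests that high frequency should be unnecessary when observation times are random. Two noisy measurements per curve suffice to estimate means, covariances and eigenfunctions at polynomial rates. Any larger fixed number gives the same rates (Yao, Müller and Wang, 2005; Li and Hsing, 2010; Cai and Yuan, 2011; Yan and Yao, 2026). In the work closest to ours, Mohammadi, Santoro and Panaretos (2024) obtain polynomial rates for diffusions from two noisy observations per path. Their coefficient functions are deterministic. We know of no corresponding minimax theory for random trajectories of log volatility.

We show that the high-frequency assumption can be removed, and find the cost of removing it. Suppose that $V$ is bounded and smooth, the drift is bounded, there is no leverage, and the noise is Gaussian with known positive variance. Then two prices per day at uniform random times identify the mean of $V$, and four are necessary and sufficient for its covariance. However, no fixed number of prices gives a polynomial rate. The mean can be estimated with error $\exp\{-c(\log n)^{1/2}\}$ from two prices, $\exp\{-c(\log n)^{2/3}\}$ from three, and so on. Each of these rates is optimal up to the constant $c$. The cause is the logarithm in the definition of $V$: among smooth transformations of the spot variance, only polynomials have means that can be estimated at a polynomial rate for fixed $N$.

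Polynomial approximation and moment matching are established tools for functional estimation (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). We also use the unbiased estimation of functions of a normal mean studied by Stefanski (1989). Distinct processes with equal low-order marginals appear in Föllmer, Wu and Yor (2000). Rates of the form $\exp\{-c(\log n)^a\}$ occur in deconvolution, where $a$ is determined by smoothness (Butucea and Tsybakov, 2008). The new element here is a hierarchy of time scales, with one trade needed for each scale. It yields both the estimator and the lower bound.

Section 2 gives the model. Section 3 describes the estimators, the lower bound construction and the results. Section 4 discusses their scope. Assumptions and proofs are collected in the Appendix.

## 2. The Volatility Process Under Sparse Trading

### 2.1 A model for repeated noisy observations

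Log prices on days $i=1,\dots,n$ follow
$$x_i(t)=\int_0^t\tilde\mu_i(u)\,du+\int_0^t\tilde\sigma_i(u)\,dW_i(u),\qquad V_i=\log\tilde\sigma_i^2,\qquad 0\le t\le1,$$
where $(\tilde\mu_i,\tilde\sigma_i,W_i)$ are i.i.d., $\tilde\sigma_i>0$, and $W_i$ is a Wiener process. The data are the trade times $T_{ij}\in[0,1]$ and
$$Y_{ij}=x_i(T_{ij})+\tau\varepsilon_{ij},\qquad j=1,\dots,N.$$
The $\varepsilon_{ij}$ are i.i.d. standard normal, and $\tau>0$ is fixed and known. The processes, the times and the errors are mutually independent. We drop the index $i$ for a generic day.

Three assumptions are stated in Appendix A.1. Assumption (A1) bounds $\tilde\mu,V,V',\dots,V^{(r)}$ by a constant $M$. Assumption (A2) excludes leverage, and (A3) makes the times i.i.d. uniform.

### 2.2 Targets and risks

Fix a compact interval $\mathcal T\subset(0,1)$ of length $|\mathcal T|>0$. Let $\mu_V(t)=EV(t)$ and $G_V(s,t)=\operatorname{cov}(V(s),V(t))$. Let $(\lambda_k,\phi_k)$ be the ordered eigenpairs of $G_V$ on $L^2(\mathcal T)$. We consider the four losses
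$$\sup_{\mathcal T}|\hat\mu_V-\mu_V|,\qquad \sup_{\mathcal T^2}|\hat G_V-G_V|,\qquad|\hat\lambda_1-\lambda_1|,\qquad\min_\pm\|\hat\phi_1\pm\phi_1\|_{L^2(\mathcal T)}.$$
For each, $\mathcal R(n,N)$ denotes the minimax expected loss over all processes satisfying (A1) and (A2). For the last two losses we also require $\lambda_1-\lambda_2\ge\gamma$, with fixed $0<\gamma\le M^2|\mathcal T|/2$. Put
$$m=N\ \text{ for the mean},\qquad m=\lfloor N/2\rfloor\ \text{ for the other three targets}.$$

## 3. Inferring the Volatility Process

### 3.1 Estimation procedures

The tuning parameters are integers $L\ge1$ and $R\ge R_0$, where $R_0\ge2$ is a sufficiently large constant. Let $d$ be the smallest positive integer with $R^d\ge L$, so that $R^d\le RL$. Put $\ell_j=\exp(-R^j)$ for $1\le j\le d$.

A day has a *right cluster* at $t$ if
$$T_j-t\in[2\ell_j,3\ell_j]\quad(1\le j\le d),\qquad T_{d+1}-t\in[0,\ell_d].$$
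It has a *left cluster* at $s$ if the numbers $s-T_{d+1+j}$, $1\le j\le d+1$, satisfy the same conditions. Under (A3) these two events are independent, and each has probability
$$\alpha=\ell_d\prod_{j\le d}\ell_j\ge e^{-3RL}.$$
The gaps $g_j=|T_j-T_{j+1}|$ of a right cluster lie in $[\ell_j,3\ell_j]$, and likewise for a left cluster.

Think of $z_j$ as the average spot variance over the $j$th gap. We approximate $\log z_d$ by a polynomial whose degree is low in the variables belonging to short gaps. Define
$$F(z,\zeta)=M+\log\Big\{1-\zeta(1-e^{-M}z_1)-e^{-M}\sum_{j=1}^{d-1}\zeta^{R^j}(z_j-z_{j+1})\Big\},\tag{1}$$
so that $F(z,1)=\log z_d$. Let $P(z)=\sum_kP_kz_1^{k_1}\cdots z_d^{k_d}$ be the sum of the Taylor coefficients of $F(z,\cdot)$ at zero of orders $0,\dots,L$. With $(-1)!!=1$, set
$$Q(y)=\sum_kP_k\prod_{j=1}^d\frac{(y_j-y_{j+1})^{2k_j}}{(2k_j-1)!!\,g_j^{k_j}},\qquad S^+(t)=E'\,Q\big(Y+\sqrt{-1}\,\tau\varepsilon'\big).\tag{2}$$
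Here $Y=(Y_1,\dots,Y_{d+1})$, and $E'$ integrates over an auxiliary standard normal vector $\varepsilon'$. By symmetry $S^+(t)$ is real. It takes the place of the log squared return. Define $S^-(s)$ in the same way from the left cluster, and set either statistic to zero when its cluster is absent.

On a grid in $\mathcal T$ with mesh at most $e^{-L}$ and at most $2e^L$ points, compute
$$\hat\mu_V(t)=\frac1{n\alpha}\sum_{i=1}^nS_i^+(t),\qquad \hat H(s,t)=\frac1{n\alpha^2}\sum_{i=1}^nS_i^-(s)S_i^+(t)\quad(s\le t).\tag{3}$$
Truncate $\hat\mu_V$ to $[-M,M]$ and put $\hat G_V(s,t)=\hat H(s,t)-\hat\mu_V(s)\hat\mu_V(t)$. Extend the estimates by symmetry and by using the nearest grid point. Eigenpairs are computed from the positive part of the operator $\hat G_V$.

### 3.2 Trajectories that are hard to distinguish

Fix $t_0\in\mathcal T$ and an infinitely differentiable function $\chi$ that vanishes outside $(-1,1)$ and equals one on $[-1/2,1/2]$. For integers $J\ge0$, $R\ge2$ and a real number $b\ge b_0$, put
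$$w_j=e^{-bR^j},\quad I_j=(t_0-w_j,t_0+w_j),\quad a_j=w_j^{r+1},\quad k_j=R^{J-j},\qquad 0\le j\le J.$$
Take independent variables $U_j\sim\text{Binomial}(k_j,1/2)$ for $j<J$, $\omega\sim\text{Bernoulli}(1/2)$, and $\theta$ uniform on $[0,2\pi]$. With $v=(t-t_0)/w_J$, let
$$\xi_j=\frac{a_jU_j}{k_j},\qquad\Psi_j(t)=(t-t_0)\chi\Big(\frac{t-t_0}{w_j}\Big),\qquad\Phi(t)=a_Jw_J\chi(v)\cos(\theta+\omega v).$$
We perturb the integrated variance by $B$ and attach to it a fair random sign $\varsigma$, where
$$B=\sum_{j<J}\xi_j\Psi_j+\Phi,\qquad\varsigma=(-1)^{\omega+\sum_{j<J}U_j}.\tag{4}$$
For all values $\xi_j\in[0,a_j]$,
$$|B^{(\nu+1)}|\le C\sum_{j\le J}a_jw_j^{-\nu}\le Ce^{-b},\qquad0\le\nu\le r.\tag{5}$$
We can therefore fix $b_0\ge1$ such that $|B'|\le e^{-M}/2$, the process $\log(1+B')$ satisfies (A1), $w_0\le|\mathcal T|/8$, and $I_0\subset(0,1)$.

The two hypotheses for the mean have $\tilde\sigma^2=1+B'$, conditioned on $\varsigma=1$ and on $\varsigma=-1$. Informally, learning a parity requires information about every term. Information about $\omega$ takes two trades in $I_J$. Appreciable information about $U_j$ takes a further trade in $I_j\setminus I_{j+1}$. When $J=N-1$, there are too few trades to do all of this.

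### 3.3 Asymptotics

Theorems 1–3 apply to each of the four risks. The first gives consistency without any growth of the trading frequency.

**Theorem 1.** Assume (A1)–(A3). There are constants $c,C>0$, not depending on $n$ or $N$, such that for $n\ge3$ and $m\ge2$,
$$\mathcal R(n,N)\le C\exp\{-c(\log n)^{1-1/m}\}.$$

The main result is that the power of $\log n$ cannot be increased, even by choosing the times.

**Theorem 2.** Assume (A1) and (A2), and fix $N\ge2$. There is a constant $C_N$ such that, for $n\ge3$ and every deterministic or random array of times independent of the processes and errors,
$$\mathcal R(n,N)\ge\exp\{-C_N(\log n)^{1-1/m}\}.$$
The bounds for the mean and covariance already hold for the scalars $\int_{\mathcal T}\mu_V$ and $\iint_{\mathcal T^2}G_V$. If $N\le3$, then $G_V$, $\lambda_1$ and $\phi_1$ are not identified, even when $\tau=0$.

Thus, under (A1)–(A3), $-\log\mathcal R(n,N)\asymp(\log n)^{1-1/m}$ for every fixed $m\ge2$. The next result locates the transition to polynomial rates.

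**Theorem 3.** Assume (A1)–(A3), and let $N=N_n\ge2$. Then $\mathcal R(n,N_n)=O(n^{-\epsilon})$ for some $\epsilon>0$ if and only if
$$\liminf_{n\to\infty}\frac{N_n}{\log\log n}>0.$$

For fixed $N$, polynomial rates are also impossible for $E\tilde\sigma(t)$, although they are available for $E\tilde\sigma^2(t)$.

**Theorem 4.** Assume (A1)–(A3). Fix $N\ge2$, $t_0\in\mathcal T$ and $f\in C^\infty[e^{-M},e^M]$. The minimax expected absolute error for $Ef(\tilde\sigma^2(t_0))$ is $O(n^{-\epsilon})$ for some $\epsilon>0$ if and only if $f$ is a polynomial.

Finally, consistency survives arbitrary leverage.

**Theorem 5.** Assume (A1) and (A3) only, and define the four risks over this larger class. For $n\ge3$ and $m\ge2$ they are at most $C\exp\{-c(\log n)^{1/2}\}$. For $m=2$ the power $1/2$ is optimal.

## 4. Discussion and Concluding Remarks

The slow rates require both noise and a non-polynomial target. Theorem 4 shows the role of the target. To see the role of noise, let $\tau=0$ and use a single gap of length $g\asymp\ell$. The logarithm of the squared return divided by $g$, centered as in Müller et al. (2011), has bias $O(\ell)$ under (A1) and (A2). Its average over clusters has variance $O(n^{-1}\ell^{-2})$, which gives the pointwise rate $n^{-1/4}$ for the mean.

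The alternatives in the lower bounds have zero drift, no leverage and infinitely differentiable volatility. They satisfy the process conditions (M1)–(M5) of Müller et al. (2011). The obstruction is therefore present within their smooth model.

We have not determined the constants multiplying the powers of $\log n$. Under arbitrary leverage, our upper and lower bounds do not match for $m\ge3$. The estimators use the noise distribution and discard most days. They establish attainability and are not proposed for samples of ordinary size.

## Appendix

### A.1 Assumptions

Fix $M>0$ and an integer $r\ge1$.

**(A1)** The processes $\tilde\mu$ and $V$ are progressively measurable for a filtration $(\mathcal F_t)$ in which $W$ is a Wiener process. Almost surely, $V\in C^r[0,1]$, and $|\tilde\mu|,|V|,|V'|,\dots,|V^{(r)}|$ are bounded by $M$.

**(A2)** The pair $(\tilde\mu,V)$ is independent of $W$.

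**(A3)** The $T_{ij}$ are i.i.d. uniform on $[0,1]$. In particular, they are not indexed in time order.

Constants $c,C>0$ may change from line to line. They, and $R_0$ and $b_0$, depend only on $M,r,\tau,\mathcal T,\gamma$, unless indicated otherwise. We fix $\rho\in(1,3/2]$ with $\rho(1-e^{-2M})<1$, and note that $\rho<e^{1/2}$.

### A.2 Auxiliary results and proofs

**Lemma 1.** (a) Every monomial of $P$ satisfies $\sum_jk_jR^{j-1}\le L$, and $\sum_k|P_k|\le C4^L$.

(b) If $|v|\le M$ and $z\in\mathbb C^d$ satisfies $|z_j-e^v|\le2\sqrt{\ell_j}$ for all $j$, then $|P(z)-\log z_d|\le C\rho^{-L}$.

*Proof.* (a) In (1), each occurrence of $z_j$ is multiplied by a power of $\zeta$ of order at least $R^{j-1}$. This gives the first claim. For $\nu\ge1$, the coefficient of $\zeta^\nu$ in $F$ is a polynomial in $z$. The sum of the absolute values of its coefficients is at most the coefficient of $\zeta^\nu$ in
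$$-\log\Big(1-2\sum_{j\ge0}\zeta^{R^j}\Big).$$
This series has nonnegative coefficients and is at most $\log3$ at $\zeta=1/4$. Hence $\sum_k|P_k|\le M+4^L\log3$.

(b) For $|\zeta|\le\rho$, the argument of the logarithm in (1) differs from one by at most
$$\rho\big(1-e^{-2M}+2\sqrt{\ell_1}\big)+4\sum_{j\ge1}(\rho e^{-1/2})^{R^j}.$$
For large $R_0$ this is bounded by a constant less than one. So $F(z,\cdot)$ is holomorphic and bounded by $C$ on this disc, and its $\nu$th Taylor coefficient has modulus at most $C\rho^{-\nu}$. Summing over $\nu>L$ proves the claim. ∎

**Lemma 2.** Assume (A1), and condition on times that form a right or left cluster at $t$. Let $S$ be the corresponding statistic.

(a) Given also the processes, the mean of $S$ is $Q$ evaluated at the true log prices. Moreover $(ES^4)^{1/4}\le e^{2RL}$.

(b) If (A2) holds, then $|E(S\mid\tilde\mu,V)-V(t)|\le C\rho^{-L}$.

*Proof.* (a) For independent standard normal $\varepsilon,\varepsilon'$, rotation invariance gives $E(\varepsilon+\sqrt{-1}\,\varepsilon')^\nu=0$ for $\nu\ge1$. Expanding $Q$ proves the first claim.

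Let $u_j$ be the successive differences of $Y+\sqrt{-1}\,\tau\varepsilon'$. The drift and quadratic variation are bounded, so $\|u_j\|_q\le C\sqrt q$ for $q\ge2$. For a nonconstant monomial of total degree $K=\sum_jk_j\le L$, Hölder's inequality gives
$$\Big\|\prod_ju_j^{2k_j}\Big\|_4\le(CK)^K.$$
The multinomial theorem gives $(K!/\prod_jk_j!)\prod_j2^{-jk_j}\le1$. Since $j\le R^{j-1}$, Lemma 1(a) yields
$$\prod_j(2k_j-1)!!\ge\prod_jk_j!\ge(K/e)^K2^{-L},\qquad\prod_jg_j^{-k_j}\le e^{RL}.$$
By Jensen's inequality and Lemma 1(a), $\|S\|_4\le C^Le^{RL}$. This is at most $e^{2RL}$ for large $R_0$.

(b) Given $(\tilde\mu,V)$, the true returns over the gaps are independent $N(\eta_j,g_jz_j)$ variables, where $z_j$ is the average of $e^V$ over the $j$th gap. We have
$$\beta_j:=\eta_j^2/g_j\le3M^2\ell_j,\qquad|z_j-e^{V(t)}|\le C\ell_j\le\sqrt{\ell_j}.$$
For $Z$ standard normal and $\beta=\eta^2/g$, the binomial theorem gives
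$$\frac{E(\eta+\sqrt{gz}\,Z)^{2k}}{(2k-1)!!\,g^k}=\sum_{\nu=0}^k\frac{(2\beta)^\nu}{(2\nu)!}\,\frac{d^\nu}{dz^\nu}z^k.$$
Consequently
$$E(S\mid\tilde\mu,V)=(\mathcal DP)(z),\qquad\mathcal D=\prod_{j=1}^d\sum_{\nu\ge0}\frac{(2\beta_j)^\nu}{(2\nu)!}\partial_j^\nu.\tag{6}$$

Let $h$ be holomorphic on the closed polydisc with center $z$ and radii $\sqrt{\ell_j}$. Cauchy's estimates and $2^\nu\nu!/(2\nu)!\le1/\nu!$ show that
$$|\mathcal Dh(z)|\le\exp\Big(\sum_j\beta_j/\sqrt{\ell_j}\Big)\sup|h|\le C\sup|h|.$$
For $h=P-\log z_d$, Lemma 1(b) bounds this by $C\rho^{-L}$. The same estimates in the last variable, with the term $\nu=0$ omitted, give $|\mathcal D\log z_d-\log z_d|\le C\sqrt{\ell_d}$. Finally, $|\log z_d-V(t)|\le C\ell_d$ and $\sqrt{\ell_d}\le e^{-L/2}\le\rho^{-L}$. ∎

The next two lemmas concern the construction (4).

**Lemma 3.** The function $D(t)=E[\varsigma\log(1+B'(t))]$ is nonnegative and vanishes outside $I_J$. It satisfies
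$$\delta:=\int D(t)\,dt\ge\exp\{-C(J+1)bR^J\}.$$

*Proof.* Outside $I_J$, $B'$ does not involve $\omega$, so $D=0$. On $I_J$ we have $\Psi_j'=1$ for $j<J$, because $w_J\le w_j/2$. There $B'=\sum_j\xi_j+\Phi'$.

Given $\omega$, the variable $\Phi'(t)$ has the law of $a_J\{\chi'(v)^2+\omega\chi(v)^2\}^{1/2}\cos\theta$. From $Ee^{y\cos\theta}=\sum_\nu(y^2/4)^\nu/(\nu!)^2$ we obtain, for $u>0$,
$$E[(-1)^\omega e^{-u\Phi'(t)}]\le-u^2a_J^2\chi(v)^2/8.$$
Also $E[(-1)^{U_j}e^{-u\xi_j}]=\{(1-e^{-ua_j/k_j})/2\}^{k_j}$. Using $\log y=\int_0^\infty(e^{-u}-e^{-uy})\,du/u$ and $E\varsigma=0$, we find
$$D(t)\ge\frac{a_J^2\chi(v)^2}{8}\int_0^\infty ue^{-u}\prod_{j<J}\Big(\frac{1-e^{-ua_j/k_j}}2\Big)^{k_j}du.$$

For $u\in[R^J,R^J+1]$, the $j$th fraction in the product is at least $a_j/4\ge a_j^2$. Moreover $a_j^{k_j}=\exp\{-(r+1)bR^J\}$ and $\int\chi(v)^2dt\ge w_J$. Hence
$$\delta\ge\tfrac18\,w_Ja_J^2\exp\{-R^J-1-2(r+1)JbR^J\},$$
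which implies the claim. ∎

We will use the finite difference identity
$$E[(-1)^{U_j}h(\xi_j)]=\Big(-\frac{a_j}{2k_j}\Big)^{k_j}\int_{[0,1]^{k_j}}h^{(k_j)}\Big(\frac{a_j}{k_j}(y_1+\dots+y_{k_j})\Big)\,dy,\tag{7}$$
valid for smooth $h$ on $[0,a_j]$.

**Lemma 4.** Let $A\in C^1[0,1]$ with $A(0)=0$ and $A'\ge e^{-M}$. Fix times $t_1,\dots,t_N$, of which at most $m$ lie in $I_0$. Let $p_B$ be the centered Gaussian density with covariance matrix
$$\tau^2\,\mathrm{Id}+\big[(A+B)(t_i\wedge t_{i'})\big]_{i,i'\le N}.$$
If $J\ge m-1$ and $e^b\ge N^2J/\tau^2$, then
$$\|E[\varsigma p_B]\|_{L^1(\mathbb R^N)}\le\exp\{-(J-m+2)\,bR^{J+1}/2\}.$$
If at most one time lies in $I_J$, then $E[\varsigma p_B]=0$. This last identity holds for the Gaussian measures also when $\tau=0$.

*Proof.* The covariance matrix depends on $B$ only through $B(t_1),\dots,B(t_N)$. Suppose that at most one time lies in $I_J$. Then $\Phi$ vanishes at all other times, and its value at a single time has the same law for $\omega=0$ and $\omega=1$. Averaging over $(\omega,\theta)$ gives zero.

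Otherwise, the $J$ disjoint sets $I_j\setminus I_{j+1}$ contain at most $m-2$ times altogether. The set $\mathcal J$ of indices $j$ for which $I_j\setminus I_{j+1}$ contains no time therefore has at least $J-m+2$ elements. For $j\in\mathcal J$, each time lies outside $I_j$ or inside $I_{j+1}$, so
$$|\Psi_j(t_i)|\le w_{j+1},\qquad i=1,\dots,N.$$

Condition on all variables except $(U_j)_{j\in\mathcal J}$, and view $p_B$ as a function of $\xi_j\in[0,a_j]$, $j\in\mathcal J$. Differentiating its characteristic function gives
$$\partial_{\xi_j}p_B=\mathcal L_jp_B,\qquad\mathcal L_j=\frac12\sum_{i,i'}\Psi_j(t_i\wedge t_{i'})\,\partial_{y_i}\partial_{y_{i'}}.$$
Let $\varphi_s$ be the $N(0,s\,\mathrm{Id})$ density. Each of its second derivatives has $L^1$ norm at most $2/s$, so $\|\mathcal L_j\varphi_s\|_1\le N^2w_{j+1}/s$.

Since $A+B$ is increasing, $p_B$ is the convolution of $\varphi_{\tau^2}$ with a probability measure. Write $\varphi_{\tau^2}$ as a convolution having, for each $j\in\mathcal J$, exactly $k_j$ Gaussian factors of variance $\tau^2/(|\mathcal J|k_j)$. Apply one operator $\mathcal L_j$ to each of these factors. Young's inequality gives
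$$\Big\|\prod_{j\in\mathcal J}\partial_{\xi_j}^{k_j}\,p_B\Big\|_1\le\prod_{j\in\mathcal J}\big(N^2Jk_jw_{j+1}/\tau^2\big)^{k_j}.$$
Now apply (7) for each $j\in\mathcal J$ and average over the remaining variables. This yields
$$\|E[\varsigma p_B]\|_1\le\prod_{j\in\mathcal J}(e^bw_{j+1})^{k_j}\le\prod_{j\in\mathcal J}e^{-bR^{j+1}k_j/2}=e^{-|\mathcal J|bR^{J+1}/2}.\qquad∎$$

We now turn to the theorems.

**Proof of Theorem 1.** Take
$$R=\max\{R_0,\lceil(\log n)^{1/m}\rceil\},\qquad L=\lfloor\log n/(32R)\rfloor.$$
Then $L\ge c(\log n)^{1-1/m}-1$. If $L=0$, the claim follows from boundedness of the targets. Otherwise $R^{m-1}\ge L$, so $d+1\le m$, and there are enough trades for the required clusters.

For $s\le t$, the statistics $S^-(s)$ and $S^+(t)$ use returns over disjoint intervals and distinct errors. They are thus independent given the times and $(\tilde\mu,V)$. By Lemma 2(b), the averages in (3) have bias at most $C\rho^{-L}$ for $EV(t)$ and $EV(s)V(t)$.

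By Lemma 2(a), their variances are at most $e^{8RL}/(n\alpha^2)\le e^{14RL}/n$. Bounding a maximum by a sum, the expected maximal stochastic error on the grid is at most
$$4e^{2L+7RL}n^{-1/2}\le4e^{8RL}n^{-1/2}\le4n^{-1/4}.\tag{8}$$
The targets are Lipschitz, so extension from the grid adds at most $Ce^{-L}$. Both uniform risks are therefore at most $C\rho^{-L}$.

Taking the positive part of $\hat G_V$ does not increase its Hilbert–Schmidt distance from $G_V$. For two positive compact operators at operator distance $\epsilon$, the leading eigenvalues differ by at most $\epsilon$. The suitably signed leading eigenfunctions differ by at most $2\sqrt2\,\epsilon/(\lambda_1-\lambda_2)$ (Bosq, 2000, Lemmas 4.2 and 4.3). This proves the other two bounds. ∎

**Proof of Theorem 2.** We use Le Cam's two-point bound. If two laws of the data are within total variation distance $1/2$, then the minimax risk is at least a quarter of the distance between their targets. All our hypotheses have zero drift and volatility independent of $W$.

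Suppose for now that
$$J\ge m-1,\qquad e^b\ge N^2J/\tau^2,\qquad(J-m+2)\,bR^{J+1}\ge2\log(2n).\tag{9}$$
Let $t_0$ and $\bar t_0$ be the points that trisect $\mathcal T$.

*Mean.* Take $\tilde\sigma^2=1+B'$, conditioned on $\varsigma=\pm1$. The values of $\int_{\mathcal T}\mu_V$ differ by $2\delta$. Given the times, the densities for one day are $E[(1\pm\varsigma)p_B]$, with $A(t)=t$. By Lemma 4 and (9), their total variation distance is at most $1/(2n)$. Days are independent given all the times, so the distance for the whole sample is at most $1/2$. The risk is at least $\delta/2$.

*Covariance.* Let $(\bar B,\bar\varsigma)$ be an independent copy of the construction, centered at $\bar t_0$. The two windows are disjoint. Take $\tilde\sigma^2=1+B'+\bar B'$, conditioned on $\varsigma\bar\varsigma=\pm1$.

On any day, one window contains at most $\lfloor N/2\rfloor=m$ times. Condition on the construction in the other window, absorb it into $A$, and apply Lemma 4. The laws of the sample are again within distance $1/2$.

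Since $V=\log(1+B')+\log(1+\bar B')$, the two hypotheses have the same mean function. Their covariances differ by
$$\Gamma(s,t)=2E[\varsigma\bar\varsigma\,V(s)V(t)]=2\{D(s)\bar D(t)+\bar D(s)D(t)\}.$$
Thus $\iint\Gamma=4\delta^2$, and the risk is at least $\delta^2$.

*Leading eigenpair.* On each day, use the covariance hypothesis with probability $q$. Otherwise take $V\equiv M$ or $V\equiv-M$ with equal probabilities. This does not increase the total variation distance for one day.

Let $\phi_*\equiv|\mathcal T|^{-1/2}$ and $\Lambda=M^2|\mathcal T|$. The two covariance operators have the form
$$\Lambda\,\phi_*\otimes\phi_*+q\,\Xi_\pm,\qquad\|\Xi_\pm\|\le C,\qquad\Xi_+-\Xi_-=\Gamma.$$
For small $q$, their spectral gaps are at least $\Lambda/2\ge\gamma$. With $\Pi$ the projection onto the orthogonal complement of $\phi_*$, the first-order expansion at a simple eigenvalue gives
$$\lambda_1^\pm=\Lambda+q\langle\Xi_\pm\phi_*,\phi_*\rangle+O(q^2),\qquad\phi_1^\pm=\phi_*+q\Lambda^{-1}\Pi\,\Xi_\pm\phi_*+O(q^2).$$
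Here $\langle\Gamma\phi_*,\phi_*\rangle=4\delta^2/|\mathcal T|$. The function $\Gamma\phi_*$ vanishes on at least half of $\mathcal T$, so $\|\Pi\Gamma\phi_*\|\ge\langle\Gamma\phi_*,\phi_*\rangle/\sqrt2$.

Take $q$ to be a sufficiently small constant multiple of $\delta^2$. Then the eigenvalues, and also the eigenfunctions, are separated by at least $c\delta^4$. Both eigenfunctions are close to $\phi_*$, so a change of sign cannot reduce their distance. As $\delta\le M$, we have shown for all four risks that (9) implies
$$\mathcal R(n,N)\ge c\delta^4\ge\exp\{-C(J+1)bR^J\}.\tag{10}$$

*Choice of parameters.* Take
$$J=m-1,\qquad b=\max\{b_0,\log(N^3/\tau^2)\},\qquad R=\lceil\{2\log(2n)\}^{1/m}\rceil.$$
Then (9) holds, and (10) is the asserted bound.

If $N\le3$, take $J=0$ and $b=b_0$. One of the two windows contains at most one time. By the last part of Lemma 4, the covariance hypotheses and their mixtures give identical laws of the data for every $\tau\ge0$. ∎

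**Proof of Theorem 3.** If the lower limit is positive, then $(\log n)^{1/m}$ is bounded, and Theorem 1 gives a polynomial rate.

Otherwise, pass to a subsequence along which $N=o(\log\log n)$. Fix an integer $R\ge2$ and take
$$J=2N,\qquad b=\frac{2\log(2n)}{NR^{2N+1}}=(\log n)^{1-o(1)}.$$
Since $J-m+2\ge N$, both $b\ge b_0$ and (9) hold eventually. By (10), $\mathcal R(n,N)\ge(2n)^{-6C/R}$ along the subsequence, where $C$ does not depend on $R$. As $R$ is arbitrary, no polynomial rate is possible. ∎

**Proof of Theorem 4.** Let $f$ be a polynomial of degree $K$. Use (2) and the first average in (3), with $d=1$, $P=f$ and $\ell_1=\ell$. By (6) the bias is $O(\ell)$. The cluster has probability $\ell^2$, so the variance is $O(n^{-1}\ell^{-2K-2})$. The choice $\ell=n^{-1/(2K+4)}$ gives a polynomial rate.

Now suppose that $f$ is not a polynomial. Fix $R\ge2$ and use (4), centered at $t_0$, with $J=N-1$ and $b=2R^{-N}\log(2n)$. Put $K=2+\sum_{j<J}k_j$, and choose $z_*\in(e^{-M},e^M)$ with $f^{(K)}(z_*)\ne0$.

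Take $\tilde\sigma^2=z_*+B'$, conditioned on $\varsigma=\pm1$. By (5), assumption (A1) holds for large $n$. By Lemma 4, with $A(t)=z_*t$ and $m=N$, the laws of the sample are eventually within distance $1/2$.

At $t_0$ we have $B'(t_0)=\sum_j\xi_j-\omega a_J\sin\theta$. Identity (7) and a second-order Taylor expansion in the last term give
$$\big|E[\varsigma f(z_*+B'(t_0))]\big|=\big(|f^{(K)}(z_*)|+o(1)\big)\frac{a_J^2}{8}\prod_{j<J}\Big(\frac{a_j}{2k_j}\Big)^{k_j}.$$
For large $n$ this is at least $c_{f,R,N}\,(2n)^{-2(r+1)(N+1)/R}$. The two-point bound completes the proof, since $R$ is arbitrary. ∎

**Proof of Theorem 5.** Optimality for $m=2$ follows from Theorem 2. For the upper bound, let $\kappa\ge R_0$ be a large integer and take
$$L=\lfloor\{\log n/(32\kappa)\}^{1/2}\rfloor,\qquad R=\kappa L.$$
We may assume $L\ge1$. Then $d=1$ and $\ell:=\ell_1=e^{-\kappa L}$. Replace $\hat H(s,t)$ by the average of $\hat H(s-3h\ell,t)$ over the integers $0\le h<n_0=\lceil\ell^{-1/2}\rceil$. For large $\kappa$, all clusters lie in $(0,1)$. Lemma 2(a) does not use (A2), so (8) remains valid. It remains to bound the bias.

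Fix a gap of length $g\ge\ell$ inside $[u,u+3\ell]$. The true return divided by $\sqrt g$ equals $e^{V(u)/2}Z+e_u$, where $Z$ is standard normal and independent of $\mathcal F_u$. The remainder $e_u$ is the sum of a drift term bounded by $C\sqrt\ell$ and a stochastic integral with quadratic variation at most $C\ell^2$. Its conditional $L^q$ norm is therefore at most $C\sqrt{q\ell}$.

By Hölder's inequality, dropping $e_u$ changes the conditional moment of order $2k$ by at most $(Ck)^k\sqrt\ell$. Let $Q_u$ be the value of $Q$ at this return. Using $(2k-1)!!\ge(k/e)^k$ and Lemma 1(a), we get
$$|E(Q_u\mid\mathcal F_u)-P(e^{V(u)})|\le C^L\sqrt\ell,\qquad\|Q_u\|_2\le C^L,\tag{11}$$
with $C$ independent of $\kappa$. By Lemma 1(b), the bias for the mean is at most $C^L\sqrt\ell+C\rho^{-L}$.

For the second moment, put $u_h=s-3(h+1)\ell$ and $\bar Q=n_0^{-1}\sum_hQ_{u_h}$. The mean of the modified estimator is an average of $E(\bar QQ_t)$ over the positions of the gaps. These gaps lie in non-overlapping intervals, so the variables $Q_{u_h}-E(Q_{u_h}\mid\mathcal F_{u_h})$ are orthogonal. Since $|u_h-s|\le6\sqrt\ell$, (11) and Lemma 1(b) give
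$$\|\bar Q-V(s)\|_2\le C^L\ell^{1/4}+C\rho^{-L}.$$
As $\bar Q$ is $\mathcal F_t$-measurable, (11) also gives
$$|E(\bar QQ_t)-E\{\bar QP(e^{V(t)})\}|\le C^{L}\sqrt\ell.$$
The bias for $EV(s)V(t)$ is thus at most $C^L\ell^{1/4}+C\rho^{-L}$. For large $\kappa$ both biases are $O(\rho^{-L})$, and we conclude as in Theorem 1. ∎

## References

Andersen, T. G., Su, T., Todorov, V. and Zhang, Z., 2024, Intraday periodic volatility curves. J. American Statistical Association 119.

Bosq, D., 2000, Linear Processes in Function Spaces. New York: Springer.

Butucea, C. and Tsybakov, A. B., 2008, Sharp optimality in density deconvolution with dominating bias, I. Theory of Probability and Its Applications 52, 24–39.

Cai, T. T. and Low, M. G., 2011, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics 39, 1012–1041.

Cai, T. T. and Yuan, M., 2011, Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. Annals of Statistics 39, 2330–2355.

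Föllmer, H., Wu, C.-T. and Yor, M., 2000, On weak Brownian motions of arbitrary order. Annales de l'Institut Henri Poincaré B 36, 447–487.

Lepski, O., Nemirovski, A. and Spokoiny, V., 1999, On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields 113, 221–253.

Li, Y. and Hsing, T., 2010, Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. Annals of Statistics 38, 3321–3351.

Mohammadi, N., Santoro, L. V. and Panaretos, V. M., 2024, Nonparametric estimation for SDE with sparsely sampled paths: An FDA perspective. Stochastic Processes and their Applications 167. arXiv:2110.14433.

Müller, H.-G., Sen, R. and Stadtmüller, U., 2011, Functional data analysis for volatility. J. Econometrics 165, 233–245.

Munk, A. and Schmidt-Hieber, J., 2010, Lower bounds for volatility estimation in microstructure noise models. arXiv:1002.3045.

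Reiß, M., 2011, Asymptotic equivalence for inference on the volatility from noisy observations. Annals of Statistics 39, 772–802.

Stefanski, L. A., 1989, Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Communications in Statistics, Theory and Methods 18, 4335–4358.

Yan, S. and Yao, F., 2026, Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., Müller, H.-G. and Wang, J.-L., 2005, Functional data analysis for sparse longitudinal data. J. American Statistical Association 100, 577–590.
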